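# Distributed Nonparametric Regression: from Regular to Irregular Noise, and from One Round to Many

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $m$ terminals each hold $n$ samples from a nonparametric regression model and may send $l$ bits each. We determine the minimax rate, up to logarithmic factors, for all $(m,n,l)$ and every response family with a monotone likelihood ratio. No condition on tails, supports or Fisher information is needed, and the lower bound allows arbitrary interaction. The known five-phase rate is a special case, and it can be beaten polynomially even when the Fisher information is finite. For Hölder regression with exponential or Gamma-type noise and $l\ge\log^3(mn)$, we also determine the rate for every number of rounds. Each additional round can improve the exponent, and order $\log\log(mn)$ rounds can be necessary and always suffice.

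## I. Introduction

Yuan, Guo and Huang [1] found the communication-constrained minimax rate for estimating a smooth function with any number of samples per terminal. Their rate has five phases. It is the same for density estimation and for Gaussian, binary, Poisson and heteroskedastic regression. Their lower bound assumes a sub-exponential log-likelihood ratio, and their protocol is sequentially interactive.

This raises two questions. What determines the rate for a general response distribution? And is interaction ever needed? The questions turn out to be linked. In many standard models, a few samples carry far more information than the others, and a terminal should spend its bits on those. But it can recognize them only if it already knows the function accurately, and that knowledge may have to come from other terminals.

### A. Our Contributions

Theorem 1 answers the first question with one formula for all monotone likelihood ratio families. These include all log-concave additive noises, all one-parameter exponential families, and noiseless observations. The constants do not depend on the family.

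Theorem 2 answers the second question by giving the whole tradeoff between rounds and risk for one-sided noise. For example, take Lipschitz functions, exponential noise, $m=n$ and $l=\lceil\log^3(mn)\rceil$. Up to logarithmic factors, the optimal squared error with $q$ rounds is
$$n^{-2+2^{-q}}.$$
Thus one round gives $n^{-3/2}$, two rounds give $n^{-7/4}$, and unrestricted interaction gives the centralized rate $n^{-2}$.

The lower bounds rest on two devices. The first compares two neighboring hypotheses with the pointwise minimum of their Poisson intensities, which removes the need for absolute continuity. The second is an inequality saying that a terminal uncertain about the position of a support boundary cannot cheaply select the samples closest to it.

### B. Comparisons with Related Works

The closest work is [1], which builds on results for dense samples [2], [3] and for one sample per terminal [4], [5]. The Gaussian sequence model is treated in [6], [7]. The general lower bounds of [4], [8], [9] already depend on the tails of the score or likelihood ratio. They need regularity conditions, and they are matched by protocols only in particular models. For simple binary testing, threshold quantizers are nearly optimal and sequential interaction gains only a constant; see [10] and its references.

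Interaction is known to help in block-sparse estimation [11], in learning linear classifiers [12], and when two parties hold different coordinates of each sample [13]. It is unnecessary for one-bit scalar mean estimation [14]. We know of no earlier polynomial gain from interaction for regression over a Hölder ball with i.i.d. samples split among terminals. Centralized regression with one-sided errors is studied in [15], [16].

### C. Problem Formulation

Let $\{P_\theta\}_{\theta\in[0,1]}$ be known distributions on $\mathbb R$. A sample is a pair $(T,Y)$ with $T\sim\mathrm{Unif}[0,1]$ and $Y\mid T\sim P_{f(T)}$. Terminal $i\le m$ holds a set $X_i$ of $n$ samples, and all $N=mn$ samples are independent.

The class $\mathcal F$ consists of the functions $f:[0,1]\to[0,1]$ whose seminorm is at most $L$. We allow either of two seminorms:

- the Hölder seminorm of order $r>0$, imposed on the derivative of order $\lceil r\rceil-1$;
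- the Sobolev $H^r$ seminorm, with $r>1/2$.

In each round of a protocol, all terminals simultaneously write binary strings on a public board. The lengths, possibly zero, are determined by the earlier rounds. The content may also depend on the terminal's data and on public or private randomness. Each terminal writes at most $l\ge1$ bits in total. The estimate $\hat f$ is computed from the transcript $\Pi$. Define
$$R_q=\inf_{q\text{-round protocols}}\ \sup_{f\in\mathcal F}\mathbb E\|\hat f-f\|_2^2,$$
and define $R_\infty$ in the same way with no limit on rounds.

Constants $c,C$ depend only on $r,L$, and on the noise density in statements about a fixed noise. The symbols $\lesssim,\asymp$ hide constants, while $\lessapprox,\approx$ also hide powers of $\log(2N)$. Put $\Lambda=C_*\log(2N)$, where the large constant $C_*$ is chosen last. A quantity is *negligible* if it is at most $(N\Lambda)^Ce^{-c\Lambda}$, and hence below any required power of $1/(N\Lambda)$. We write "w.h.p." for "except with negligible probability".

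## II. Main Results

**Assumption 1.** For $\theta<\theta'$, the density $dP_{\theta'}/d(P_\theta+P_{\theta'})$ has a nondecreasing version.

For $k\ge1$ and $u\ge0$, let
$$M_k(u)=\min\Big\{nu,\ \frac{nu2^l}{k},\ l\Big(1+\frac{nu}{k}\Big)\Big\}.$$
Roughly, this is the number of samples from an event of probability $u$ that one terminal can account for when $[0,1]$ is divided into $k$ bins. For a half-line $A$, put
$$u=P_\theta(A)\vee P_{\theta'}(A),\qquad \gamma=\big(P_\theta(A)-P_{\theta'}(A)\big)^2/u^2,$$
with $0/0=0$. Let $J_k(\theta,\theta')=\sup_A M_k(u)\gamma$, and define
$$J(k)=\inf_{0\le\theta\le1-k^{-r}}J_k(\theta,\theta+k^{-r}),\qquad K=\sup\big(\{1\}\cup\{k\ge1:\ k\le m(l\wedge J(k))\}\big).\tag{1}$$

**Theorem 1.** Under Assumption 1, for all $m,n,l$ and either class $\mathcal F$,
$$R_\infty\approx K^{-2r}.$$
The hidden factors are uniform over the family $\{P_\theta\}$. The rate is attained by a sequential protocol in which each terminal speaks at most once.

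**Assumption 2.** We have $Y=f(T)+U$, where $U$ is independent of $T$ and has density
$$p(y)=y^{a-1}e^{-V(y)}\mathbf 1\{y>0\}.$$
Here $a\ge1$, and $V$ is convex and Lipschitz on $[0,\infty)$.

This covers all Gamma distributions of shape $a\ge1$. It implies Assumption 1 because $p$ is log-concave. Put
$$b=a\wedge2,\qquad \rho=\frac{br}{br+1},\qquad \kappa_q=(ml)^{1-\rho^q}\,n^{(1-\rho)\rho^q}.$$
Thus $\kappa_0=n^{1/(br+1)}$ is the resolution that one terminal reaches alone, and $\kappa_j=(ml)^{1-\rho}\kappa_{j-1}^{\rho}$.

**Theorem 2.** Under Assumption 2, let $\mathcal F$ be the Hölder class and let $l\ge\log^3N$. Then, uniformly in $q\ge1$,
$$R_q\approx(K\wedge\kappa_q)^{-2r}.$$
The lower bound holds for all $l$ and for both classes.

*Proof of Theorems 1 and 2.* Combine Theorem 3 in Section IV with Theorem 4 in Section V. ∎

### A. Phase Transitions in the Noise and in the Number of Rounds

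Appendix C evaluates $J(k)$ under Assumption 2. For $1\le a\le2$, it gives
$$K\asymp ml\wedge N^{\frac1{ar+1}}\wedge(2^lN)^{\frac1{ar+2}}.\tag{2}$$
Once $l\ge\log_2N$, the only limits are the centralized rate and the number of bits needed to write down the estimate. The intermediate phases of [1] disappear.

For $a>2$, the Fisher information is finite. When $l\ge\log_2N$,
$$K\asymp ml\wedge N^{\frac1{2r+1}}\wedge\Big[(lN)^{\frac1{2r+2}}\vee\big(ml^{1-2/a}n^{2/a}\big)^{\frac1{2r+1}}\Big].\tag{3}$$
The last term is a new phase. It multiplies the effective sample size $ml$ of [1] by $(n/l)^{2/a}$.

Now take the setting of Theorem 2 with $a\le2$ and $\kappa_0N^{c}\le ml\le N^{1/(ar+1)}$. Then
$$R_q/R_\infty\approx(ml/\kappa_0)^{2r\rho^q}.$$
For every fixed $q$, one more round gives a polynomial gain. To make this ratio polylogarithmic, $(1+o(1))\log\log N/\log(1/\rho)$ rounds are necessary and sufficient.

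### B. Comparisons with Related Previous Works

*Remark 1.* For Gaussian, binary, Poisson and heteroskedastic regression on a compact nondegenerate parameter range, Appendix C shows that $K^{2r+1}\approx N_{ess}$, the effective sample size of [1]. Theorem 1 therefore recovers these rates and extends them to fully interactive protocols. It does not cover density estimation.

*Remark 2.* We do not determine the logarithmic factors or address computation. The finite-round rate remains open for $l<\log^3N$, for Sobolev classes, and for noise with two support boundaries.

### C. Examples

**Example 1 (Regular noise that needs interaction).** Let $r=1$, $m=n^3$ and $l=\lceil\log^3N\rceil$. Gaussian noise gives $R_\infty\approx m^{-2/3}$. Gamma noise of shape $5/2$ has the same centralized rate as Gaussian noise, yet
$$R_1\approx(mn^{2/3})^{-2/3},\qquad R_2\approx R_\infty\approx(mn^{4/5})^{-2/3}.$$

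**Example 2 (Uniform noise).** For additive uniform noise, $K$ is given by (2) with $a=1$.

**Example 3 (No noise).** If $Y=f(T)$, then $J(k)=M_k(1)$ and $K\asymp ml\wedge N\wedge(2^lN)^{1/2}$.

## III. Preliminary Results for the Proof

Assumption 1 makes $P_\theta(A)$ monotone in $\theta$ for every half-line $A$. Hence $J_k(\theta,\theta')$ does not decrease when $[\theta,\theta']$ is enlarged or $k$ is decreased. In particular, $J$ is nonincreasing. Since $J\le n$, we also have $K\le ml\wedge N$.

Let $q_0=\lceil\log\Lambda/\log(1/\rho)\rceil$. Then
$$\kappa_q\ge K^{1-1/\Lambda}\ge K/2\quad\text{for }q\ge q_0.\tag{4}$$

### A. Oscillation of Smooth Functions

Divide $[0,1]$ into equal bins $I_1,\dots,I_k$, and set $\|h\|_*^2=k^{-1}\sum_s\sup_{I_s}h^2$. Let $\operatorname{osc}h$ be the step function equal to $\sup_{I_s}h-\inf_{I_s}h$ on $I_s$.

**Lemma 1.** If $k\ge C$ and $h\in\mathcal F-\mathcal F$, then
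$$\|\operatorname{osc}h\|_*\le\tfrac14\|h\|_*+Ck^{-r}.$$
For the Hölder class, the same holds in $\|\cdot\|_\infty$. In that case, if every bin contains a point where $|h|\le\delta$, then $\|h\|_\infty\lesssim\delta+k^{-r}$.

### B. A Protocol for Testing Many Probabilities

**Lemma 2.** Let $D_1,\dots,D_k$, with $k\le N$, be known disjoint sets, and let $x_s$ be the probability that a sample falls in $D_s$. Let $e^{-\Lambda}\le\mu\le1$ and $0<\gamma\le1$. For a sufficiently large constant $C_1$, suppose that
$$m_0\ge\Lambda^{C_1},\qquad m_0\min\{l,\gamma M_k(k\mu)\}\ge\Lambda^{C_1}k.$$
Then $m_0$ terminals, speaking once each, can label every $s$ *large* or *small* so that, w.h.p., large implies $x_s>(1-\sqrt\gamma)\mu$ and small implies $x_s<\mu$.

Both lemmas are proved in Appendix A.

### C. Poisson Samples and Divergences

Let $X$ be a Poisson process with finite intensity $\nu$, and write $\nu(\varphi)=\int\varphi\,d\nu$. The sum $\Sigma=\sum_{x\in X}\varphi(x)$ has mean $\nu(\varphi)$ and variance $\nu(\varphi^2)$. By Bernstein's inequality, w.h.p.,
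$$|\Sigma-\nu(\varphi)|\le\sqrt{2\Lambda\nu(\varphi^2)}+\Lambda\|\varphi\|_\infty.\tag{5}$$
The likelihood ratio $\mathcal L$ of intensity $g\nu$ to intensity $\nu$ satisfies
$$\mathcal L=e^{\nu(1-g)}\prod_{x\in X}g(x),\qquad \mathbb E\mathcal L^j=\exp\nu\big(g^j-1-j(g-1)\big).\tag{6}$$

We use $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. It satisfies $\mathrm{TV}^2\le H^2\le\mathrm{KL}$ and is subadditive over products. Between two Poisson laws, it is at most the same integral between their intensities. Mutual information is denoted by $\mathsf I$.

## IV. Upper Bounds

**Theorem 3.** The upper bounds in Theorems 1 and 2 hold.

All estimates below belong to $\mathcal F$, so the loss is at most one and negligible events can be ignored.

### A. The Layered Estimation Protocol

As in [1], [5], an outer layer reduces function estimation to a discrete problem. Here the discrete problem is the one in Lemma 2.

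Let $\Gamma$ be a sufficiently large power of $\Lambda$. We may assume $K\ge\Gamma^2$, since otherwise any estimate suffices. Set
$$k=\lfloor K/\Gamma\rfloor,\qquad\delta=k^{-r},\qquad J_0=K/(4m).$$

**Preparation.** By (1), $J(k)\ge J(K/2)\ge2J_0$ and $l\ge J_0$. For each $\theta\in\delta\mathbb Z\cap[0,1-\delta]$, choose a half-line $A_\theta$ whose parameters for the pair $(\theta,\theta+\delta)$ satisfy $M_k(u_\theta)\gamma_\theta\ge J_0$. Then $u_\theta\ge J_0/n\ge1/N$.

The *type* of $\theta$ consists of the direction of $A_\theta$ and the power of two $u$ with $u\le u_\theta<2u$. There are at most $\Lambda$ types. Within a type,
$$\gamma_\theta\ge\gamma:=J_0/(2M_k(u)).$$

**Comparison.** Given a public function $G$, a comparison returns for each bin one of the following statements, which must be true:
$$\text{“}f>G-\delta\text{ somewhere on }I_s\text{”},\qquad\text{“}f<G+\delta\text{ somewhere on }I_s\text{”}.$$
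If $G$ leaves $[\delta,1-\delta]$ on $I_s$, the answer follows from $0\le f\le1$.

Otherwise, put $\theta(t)=\delta\lfloor G(t)/\delta\rfloor$. Some type occupies at least a fraction $1/\Lambda$ of $I_s$. Choose a set $E_s\subset I_s$ of points of this type with
$$\int_{E_s}u_{\theta(t)}\,dt=\mu:=\frac{u}{k\Lambda},$$
and let $D_s=\{(t,y):t\in E_s,\ y\in A_{\theta(t)}\}$.

Suppose the half-lines point upward. If $f\ge G+\delta$ on $I_s$, monotonicity gives $x_s\ge\mu$. If $f\le G-\delta$ on $I_s$, it gives $x_s\le(1-\sqrt\gamma)\mu$. For downward half-lines, the two conclusions are exchanged. One call of Lemma 2 per type therefore completes the comparison.

**Reconstruction.** Let $g\in\mathcal F$ be the current estimate. In each bin, maintain numbers $v^-<v^+$ such that $f-g>v^--\delta$ somewhere and $f-g<v^++\delta$ somewhere. Start from $v^\pm=\pm1$, and bisect using $G=g+(v^-+v^+)/2$ in all bins in parallel.

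By continuity, $O(\Lambda)$ comparisons give numbers $v_s$ such that $|f-g-v_s|\le2\delta$ somewhere on $I_s$. Put $\tilde g=g+\sum_sv_s\mathbf 1_{I_s}$. Choose the new estimate $g'\in\mathcal F$ to minimize $\|g'-\tilde g\|_*$ up to $\delta$. Repeat this step $O(\Lambda)$ times.

### B. Error Analysis

By Lemma 1,
$$\|f-g'\|_*\le2\|f-\tilde g\|_*+\delta\le\tfrac12\|f-g\|_*+C\delta.$$
The final estimate therefore has $\|\hat f-f\|_2^2\lesssim\delta^2\lessapprox K^{-2r}$.

There are $O(\Lambda^3)$ calls of Lemma 2. Suppose first that $m\ge m_1:=\lceil\Lambda^{C_1+4}\rceil$, and give each call at least $m/\Lambda^4$ fresh terminals. Since $M_k(u/\Lambda)\ge M_k(u)/\Lambda$,
$$m\min\{l,\gamma M_k(k\mu)\}\ge\frac{mJ_0}{2\Lambda}\ge\frac{\Gamma k}{8\Lambda}.\tag{7}$$
So the lemma applies.

Now suppose $m<m_1$. If $n<m_1$ or $l<m_1\Lambda$, then $K\le m_1^2\Lambda$ and any estimate suffices. Otherwise, one terminal simulates $m_1$ terminals, each with $\lfloor n/m_1\rfloor$ samples and $\lfloor l/m_1\rfloor\ge\log_2k$ bits. The left side of (7) drops by at most a factor $4m_1^2$, which $\Gamma$ absorbs. This proves the upper bound of Theorem 1.

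### C. The Protocol with Few Rounds

We now work under the hypotheses of Theorem 2. We may assume that $N$ is large and, by (4), that $q\le q_0$.

**Lemma 3.** Let $C\le k\le N$ and $\delta=k^{-r}\le w\le1$. Consider $N'$ samples, where $N'w^{a-2}\delta^2\ge Ck\Lambda$. There is a decoder for which the following holds w.h.p. Given *any* subset containing all samples with $U\le3w$, it outputs $g\in\mathcal F$ with $\|g-f\|_\infty\lesssim\delta$. The coordinates may be rounded to accuracy $N^{-C}$, preserving their bins.

*Proof.* Let $\mathcal N_s(v)$ count the samples with $T\in I_s$ and $U\le v$, and let $\mu(v)$ be its mean. For $v\in[w,3w]$, we have $\mu(v)\asymp N'w^a/k$ and $\mu'(v)\asymp\mu(v)/w$. Bernstein's inequality gives, w.h.p.,
$$\mu(v-\delta/4)<\mathcal N_s(v)<\mu(v+\delta/4)$$
for all $s$ and all $v\in\{2w\pm\delta/4,\ 2w\pm3\delta/4\}$.

Accept $g\in\mathcal F$ if, in every bin, the number of received samples with residual $Y-g(T)\le2w$ lies in $[\mu(2w-\delta/2),\mu(2w+\delta/2)]$. The class is uniformly Hölder of order $r\wedge1$, so rounding changes each residual by at most $\delta/4$.

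For $g=f$, the count lies between $\mathcal N_s(2w-\delta/4)$ and $\mathcal N_s(2w+\delta/4)$, so $f$ is accepted. If $g>f+\delta$ on a bin, the count is at least $\mathcal N_s(2w+3\delta/4)$. If $g<f-\delta$ on a bin, it is at most $\mathcal N_s(2w-3\delta/4)$. In both cases $g$ is rejected. Lemma 1 now applies to any accepted $g$. ∎

**One round.** Suppose that each terminal has an estimate $g_i\in\mathcal F$ with $\|g_i-f\|_\infty\le\epsilon\le1$. Among its first $n'$ samples, it sends those with
$$Y-g_i(T)\le3w+\epsilon.$$
These include all samples with $U\le3w$, and all of them have $U\le5(w\vee\epsilon)$.

A budget of $\lfloor l/q\rfloor$ bits holds $l'\asymp l/(q\Lambda)$ rounded samples, and $l'\ge C\Lambda$. Take $n'=n\wedge\lfloor cl'/(w\vee\epsilon)^a\rfloor$. Then w.h.p. no terminal exceeds its budget. Lemma 3 gives a public estimate with error $O(\delta)$ whenever
$$m\Big(n\wedge\frac{l}{(w\vee\epsilon)^a}\Big)w^{a-2}\delta^2\ge\Lambda^Ck.\tag{8}$$
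The good events depend only on the pairs $(T,U)$ and on deterministic parameters. Hence the same samples can be reused in every round.

**Choice of $w$.** For $a\le2$, take $w=\delta$. The left side of (8) is then $\min\{N\delta^a,ml,ml(\delta/\epsilon)^a\}$. Put $K'=ml\wedge N^{1/(ar+1)}$.

For $a>2$, take $w=1\wedge\max\{\delta,\epsilon,(l/n)^{1/a}\}$. The left side of (8) is then at least
$$\min\{N\delta^2,\ ml,\ ml(\delta/\epsilon)^2,\ ml^{1-2/a}n^{2/a}\delta^2\}.$$
Put $K'=ml\wedge N^{1/(2r+1)}\wedge(ml^{1-2/a}n^{2/a})^{1/(2r+1)}$.

**Iteration.** Say that an estimate has resolution $\kappa$ if its uniform error is at most $C\kappa^{-r}$. Resolutions below a fixed constant need no data. In both cases above, for some $\Gamma=\Lambda^C$, one round turns resolution $\kappa$ into
$$\Gamma^{-1}\min\{K',(ml)^{1-\rho}\kappa^\rho\}.$$
Before the first round, each terminal reaches resolution $\kappa_0/\Gamma$ by applying Lemma 3 to its own data, with $w=\delta$ if $a\le2$ and $w=1$ otherwise. Since $K'\le ml$, induction gives resolution $\Gamma^{-1/(1-\rho)}(K'\wedge\kappa_q)$ after $q$ rounds. By (2), this settles the case $a\le2$.

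**Bin averages.** For $a>2$, by (3), it remains to reach $K''=ml\wedge N^{1/(2r+1)}\wedge(lN)^{1/(2r+2)}$ in one round. Take $k=\lfloor K''/\Gamma\rfloor$, which we may assume exceeds a constant.

Each terminal is assigned $k\wedge\lfloor l/(C\Lambda)\rfloor$ bins, evenly. For each, it sends its sample average of $k(Y-\mathbb EU)\mathbf 1\{T\in I_s\}$, rounded to accuracy $k^{-r}$. W.h.p. each average fits in $O(\Lambda)$ bits. Every bin is served by at least $c(N\wedge Nl/(k\Lambda))\ge\Lambda k^{2r+1}$ samples.

Since $U$ has exponential tails, Bernstein's inequality gives all bin means of $f$ to accuracy $O(k^{-r})$. By Lemma 1, any $g\in\mathcal F$ matching them to this accuracy has resolution $k$. This proves Theorem 3. ∎

## V. Lower Bounds

**Theorem 4.** The lower bounds in Theorems 1 and 2 hold.

### A. Information-Theoretic Tools

We bound Bayes risks, so public randomness can be fixed and $\hat f$ can be clipped to $[0,1]$.

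We also give each terminal a Poisson sample with intensity $\nu_f=n\Lambda\,dt\,P_{f(t)}(dy)$. W.h.p. all terminals have at least $n$ points, and they can run the original protocol on $n$ randomly chosen ones. This changes the risk by a negligible amount. Data over disjoint intervals are now independent.

The probability of any partial transcript factors as
$$\mathsf P_f(\pi)=\prod_iw_i^f(\pi).\tag{9}$$
Here $w_i^f(\pi)$ is the probability that terminal $i$ writes its part of $\pi$ when it is fed the other parts. The same factorization holds given the data, so the $X_i$ are conditionally independent given $\Pi$. The use of this structure to reduce to single terminals follows [17].

The next lemma contains versions of the standard variance and entropy bounds of [4], [8], [9].

**Lemma 4.** Let $\xi_1,\dots,\xi_k$ be independent, and let $B$ take at most $2^l$ values. Then $\sum_s\operatorname{Var}\mathbb E[\xi_s\mid B]$ is at most

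1. $(k\wedge2^l)v$, if $\operatorname{Var}\xi_s\le v$ for all $s$;
2. $2(k\wedge l)\beta^2$, if $|\xi_s|\le\beta$ for all $s$.

**Lemma 5.** Let $\mathsf P'$ be the transcript law when the law of each $X_i$ is multiplied by a square-integrable density $\mathcal L$. With $\mathcal E=\sum_i\operatorname{Var}\mathbb E[\mathcal L(X_i)\mid\Pi]$,
$$\mathrm{TV}(\mathsf P,\mathsf P')\le\sqrt{\mathcal E}+4\mathcal E.$$

Both are proved in Appendix B. Fix a smooth function $\psi$ supported in $(0,1)$, with $0\le\psi\le1$ and $\psi=1$ on $[1/4,3/4]$. Let $\psi_I$ be its affine transplant to an interval $I$.

### B. Proof for Unrestricted Interaction

For $Z$ uniform on $\{0,1\}^k$ and $0\le\theta\le1-k^{-r}$, let
$$f_Z=\theta+ck^{-r}\sum_sZ_s\psi_{I_s}\in\mathcal F.$$
By Assouad's lemma, the Bayes risk is at least a constant times $k^{-2r}$ provided that
$$\frac1k\sum_s\mathrm{TV}(\mathsf P_{\Pi\mid Z_s=0},\mathsf P_{\Pi\mid Z_s=1})\le\frac12.\tag{10}$$

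If $K\ge ml/\Lambda^5$, take $k=100ml$. Then $\sum_s\mathsf I(Z_s;\Pi)\le ml$, and Pinsker's inequality gives (10).

Otherwise, take $k=\lceil\Lambda^5K\rceil$. By (1), $J(k)\le J(2K)<\bar J:=2K/m$. Choose $\theta$ with $J_k(\theta,\theta+k^{-r})\le\bar J$.

**The intermediate intensity.** Fix $z$, and let $z^s$ be $z$ with coordinate $s$ flipped. Write
$$\nu_z\wedge\nu_{z^s}=(1-\Delta)\nu_z,$$
where $0\le\Delta\le1$ and $\Delta$ vanishes outside $I_s\times\mathbb R$. Let $\bar{\mathsf P}_{z,s}$ be the transcript law when all terminals have this intensity. Since $\bar{\mathsf P}_{z,s}=\bar{\mathsf P}_{z^s,s}$, the triangle inequality reduces (10) to
$$\frac1k\sum_s\mathrm{TV}(\mathsf P_z,\bar{\mathsf P}_{z,s})\le\frac14\quad\text{for every }z.\tag{11}$$

**Tails of $\Delta$.** Fix $t\in I_s$ and $\tau>0$. By Assumption 1, $\{y:\Delta(t,y)>\tau\}$ agrees, up to a $P_{f_z(t)}$-null set, with a half-line having $\gamma\ge\tau^2$. Its probability $u$ under $P_{f_z(t)}$ therefore satisfies $M_k(u)\tau^2\le\bar J$.

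We always have $M_k(u)\ge nu(k\wedge l)/k$. If $\tau\ge\tau_0:=\sqrt{2\bar J/l}$, then $M_k(u)<l$, and hence $M_k(u)=nu(k\wedge2^l)/k$.

A variable in $[0,1]$ whose tail is at most $\alpha/\tau^2$, with $\alpha\ge1/N$, has second moment at most $\alpha\Lambda$. Apply this to $\Delta$ and to $\Delta\mathbf 1\{\Delta>\tau_0\}$, and integrate over $t$:
$$\nu_z(\Delta^2)\le v:=\frac{\Lambda^2\bar J}{k\wedge l},\qquad \nu_z(\Delta^2\mathbf 1\{\Delta>\tau_0\})\le v':=\frac{\Lambda^2\bar J}{k\wedge2^l}.$$
Our choices give $\tau_0^2\le v\le2\Lambda^{-3}$ and $v'\le v$.

**Splitting the likelihood ratio.** Let $\mathcal L_s$ be one terminal's likelihood ratio for the intermediate intensity. Factor it as $\mathcal L'\mathcal L''$, using the regions $\{\Delta\le\tau_0\}$ and $\{\Delta>\tau_0\}$. The factors are independent.

The variable $\log\mathcal L'$ has mean in $[-v,0]$, variance at most $4v$, and jumps of size at most $2\sqrt v$. By (5), $|\mathcal L'-1|\le\beta:=C\Lambda\sqrt v$ w.h.p. By (6), $\mathbb E\mathcal L'^4\le e^{6v}$ and $\operatorname{Var}\mathcal L''\le2v'$. Hence
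$$\mathcal L_s-1=\xi_s+\xi_s',\qquad \xi_s=(\mathcal L'-1)\mathbf 1\{|\mathcal L'-1|\le\beta\},$$
where $\mathbb E\xi_s'^2\le Cv'+\text{negligible}$.

Given all randomness and the other terminals' data, $\Pi$ is a function of $X_i$ with at most $2^l$ values. This extra conditioning can only increase the variance of a conditional expectation. Apply the second part of Lemma 4 to $\xi_s$ and the first to $\xi_s'$:
$$\sum_s\operatorname{Var}\mathbb E[\mathcal L_s(X_i)\mid\Pi]\le C\Lambda^4\bar J+\text{negligible}.$$
After summing over $i$ and dividing by $k$, this is at most $C/\Lambda$. Lemma 5 gives (11), so $R_\infty\gtrapprox K^{-2r}$.

### C. Proof for a Limited Number of Rounds

By the previous bound and (4), we may assume $q\le q_0$ and $\kappa_q<K$. Then $\kappa_0<\dots<\kappa_q\le N$, and every factor $C^q$ is bounded by a power of $\Lambda$. The argument is a round elimination in the spirit of [18], [19].

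**A nested prior.** Let $\Gamma$ be a large power of $\Lambda$ and $C_0$ a large constant. For $0\le j\le q$, let $k_j$ be the power of two in $[\Gamma C_0^j\kappa_j,\,2\Gamma C_0^j\kappa_j)$, and put $\delta_j=ck_j^{-r}/(q+1)$. Then $k_j\ge4k_{j-1}$, $\delta_j\le\delta_{j-1}/4$, and
$$\frac{ml}{k_j}\Big(\frac{\delta_j}{\delta_{j-1}}\Big)^b\le\frac1\Gamma\quad(j\ge1),\qquad \frac{n\delta_j^b}{k_j}\le\frac1\Gamma\quad(j\ge0).\tag{12}$$

The cells of level $0$ are the dyadic intervals of length $1/k_0$. The children of a cell of level $j-1$ are the dyadic intervals of length $1/k_j$ in its middle half. Level $j$ thus has $2^{-j}k_j$ cells.

Independently, each cell $s$ is *on* with probability $1/2$ and receives a height $\zeta_s\sim\mathrm{Unif}[\delta_j,2\delta_j]$, where $j$ is its level. Call $s$ *active* if it and all its ancestors are on. Set
$$f=\sum_{s\text{ active}}\zeta_s\psi_s.$$
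For small $c$, each level has seminorm at most $L/(q+1)$, so $f\in\mathcal F$. Let $f^{-s}$ be the function obtained by turning $s$ off. Let $\mathbb E_s$ denote expectation given that $s$ is active.

**Eliminating one round.** Terminals may reuse their data, so we track more than total variation. Let $\mathcal G_j(f,f')$ be the set of $j$-round transcripts that have positive probability under both functions and satisfy
$$\big|\log\big(w_i^f(\pi)/w_i^{f'}(\pi)\big)\big|\le3^{j-q}\quad\text{for all }i.$$
Define
$$d_j(f,f')=1-\sum_{\pi\in\mathcal G_j(f,f')}\mathsf P_f(\pi)\wedge\mathsf P_{f'}(\pi).$$
Then $d_0=0$, and $d_j$ bounds the total variation distance after $j$ rounds.

Let $\mathsf P^j_{f^0,i\to f}$ be the law of the first $j$ rounds when terminal $i$ samples from $f$ and all others sample from $f^0$.

**Lemma 6.** For any $f,f',f^0$ and $1\le j\le q$,
$$d_j(f,f')\le d_{j-1}(f,f^0)+d_{j-1}(f',f^0)+14\cdot3^q\sqrt{\mathcal H},$$
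where $\mathcal H=\sum_iH^2(\mathsf P^j_{f^0,i\to f},\mathsf P^j_{f^0,i\to f'})$.

The main estimate bounds these Hellinger distances by the information revealed when the parent cell is off.

**Lemma 7.** Let $S$ be an interval of length $1/k'$. Suppose that
$$e^{-\Lambda}\le\delta\le\epsilon/4,\qquad\eta:=\Lambda^2\epsilon\le1,\qquad n\Lambda^2\eta^b\le k'.$$
Let $\{g_s\}$ be at most $(N\Lambda)^C$ functions with values in $[0,3\delta]$, supported on disjoint subintervals of the middle half of $S$. Put $f=\zeta\psi_S+\sum_sg_s$ with $\zeta\sim\mathrm{Unif}[\epsilon,2\epsilon]$. Let $Q_f$ be the law of one terminal's Poisson sample over $S$. Then, for every finite-output channel $W$ not depending on $\zeta$,
$$\mathbb E_\zeta\sum_sH^2(WQ_f,WQ_{f-g_s})\le\Lambda^C(\delta/\epsilon)^b\,\mathsf I(Q_0,W)+\text{negligible}.$$
Here $\mathsf I(Q_0,W)$ is the information between input and output when the input has law $Q_0$. The exponent of $\Lambda$ depends only on $a$.

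Both lemmas are proved in Appendix B.

**The induction.** Let $e_j$ be the average of $\mathbb E_s\,d_j(f,f^{-s})$ over the cells of level $j$. Then $e_0=0$. For a cell $s$ with parent $S$, apply Lemma 6 to $(f,f^{-s},f^{-S})$, and call the resulting sum $\mathcal H_s$.

Under $\mathbb E_s$, the functions $f$ and $f^{-s}$ have the laws of $f$ under $\mathbb E_S$ given that $s$ is on and off, respectively. Therefore
$$\mathbb E_s\big[d_{j-1}(f,f^{-S})+d_{j-1}(f^{-s},f^{-S})\big]=2\,\mathbb E_S\,d_{j-1}(f,f^{-S}).$$
Also $\mathbb E_s\mathcal H_s=2\mathbb E_S\mathcal H_s$, because $\mathcal H_s=0$ when $s$ is off.

Condition on $S$ being active and on all prior variables except $\zeta_S$. The function $f^{-S}$ is constant on $S$, and we translate this constant to zero. Let $W$ map terminal $i$'s data $X_{i,S}$ over $S$ to the first $j$ rounds, with all other data drawn from $f^{-S}$. This channel does not depend on $\zeta_S$.

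For $\Gamma$ large, (12) shows that Lemma 7 applies with $(k',\epsilon,\delta)=(k_{j-1},\delta_{j-1},\delta_j)$. It gives
$$\sum_{s\subset S}\mathbb E_S\mathcal H_s\le\Lambda^C\Big(\frac{\delta_j}{\delta_{j-1}}\Big)^b\,\mathbb E_S\sum_i\mathsf I_{f^{-S}}(X_{i,S};\Pi)+\text{negligible}.$$

Under $\mathbb E_S$, the function $f^{-S}$ has the prior law conditioned on an event of probability $2^{-j}$. For each fixed $f$, the variables $X_{i,S}$ are independent, and $\Pi$ has at most $2^{ml}$ values. Hence
$$\sum_S\mathbb E_S\sum_i\mathsf I_{f^{-S}}(X_{i,S};\Pi)\le2^j\,\mathbb E\sum_{i,S}\mathsf I_f(X_{i,S};\Pi)\le2^jml.$$
Divide by the number of cells, and use (12) and Jensen's inequality:
$$e_j\le2e_{j-1}+\Lambda^C\Gamma^{-1/2}+\text{negligible}.$$
So $e_q\le1/2$ when $\Gamma$ is a sufficiently large power of $\Lambda$.

**Conclusion.** If $s$ is an active cell of level $q$, then $\|f-f^{-s}\|_2^2\ge\delta_q^2/(2k_q)$. The ancestors of $s$ are all on with probability $2^{-q}$. Apply the two-point testing bound to the loss on each of the $2^{-q}k_q$ cells, and sum. The Bayes risk is at least
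$$c\,4^{-q}\delta_q^2(1-e_q)\gtrapprox\kappa_q^{-2r}.$$
This proves Theorem 4. ∎

## Appendix A. Proofs of the Preliminary Results

### A. Proof of Lemma 1

Group the bins into runs $I$ of between $D$ and $2D$ consecutive bins, where $D$ is a large constant. On each run, there is a polynomial $Q_I$ of degree less than $r$ with
$$\|h-Q_I\|_{L^\infty(I)}\le C|I|^r\qquad\text{or}\qquad\|h-Q_I\|_{L^\infty(I)}\le C|I|^{r-1/2}|h|_{H^r(I)}.$$
The first bound is Taylor's theorem for the Hölder class. The second is the Bramble–Hilbert lemma [20] combined with the Sobolev embedding. Since $\sum_I|h|^2_{H^r(I)}\le|h|^2_{H^r}$, in both cases the piecewise polynomial $Q$ satisfies $\|h-Q\|_*\le C(D/k)^r$.

By equivalence of norms on polynomials of bounded degree, the oscillation of $Q_I$ on a bin is at most $(C/D)|I|^{-1/2}\|Q_I\|_{L^2(I)}$. Thus
$$\|\operatorname{osc}h\|_*\le(C/D)\|Q\|_2+2\|h-Q\|_*\le(C/D)\|h\|_*+C(D/k)^r.$$
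Take $D\ge4C$. For the Hölder class, the same argument works in the uniform norm. The last claim follows from $\|h\|_\infty\le\delta+\|\operatorname{osc}h\|_\infty$. ∎

### B. Proof of Lemma 2

Put $\lambda=n\mu$, so that $M_k(k\mu)=\min\{k\lambda,2^l\lambda,l(1+\lambda)\}$. We first assume that $x_s\le4\mu$ for all $s$, and use only $m'\asymp m_0/\Lambda$ terminals.

**Case $\lambda\ge1/16$.** Assign $k\wedge l$ sets to each terminal, so that each set has at least $h=\lfloor m'(k\wedge l)/k\rfloor$ terminals. A terminal with $v$ samples in an assigned set sends a random bit with mean $\phi(v)$. Here $\phi(v)$ is $\frac12+\frac{v-\lambda}{24\sqrt\lambda}$ clipped to $[0,1]$.

The overall mean of this bit is nondecreasing in $x=x_s$. Its derivative is $n\,\mathbb E[\phi(B+1)-\phi(B)]$, where $B\sim\mathrm{Bin}(n-1,x)$.

Let $\gamma'=\gamma\wedge\lambda^{-1}$ and $(1-\sqrt{\gamma'})\mu\le x\le\mu$. Then $|\mathbb EB-\lambda|\le5\sqrt\lambda$ and $\operatorname{Var}B\le\lambda$. By Chebyshev's inequality, with probability at least $3/4$ both $B$ and $B+1$ lie in the linear range of $\phi$. The mean of the bit therefore increases by at least $\sqrt{\lambda\gamma'}/32$ over this range of $x$.

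By Hoeffding's inequality, it suffices that $h(1\wedge\lambda\gamma)\ge C\Lambda$. This follows from the hypotheses and from $(k\wedge l)\lambda\ge M_k(k\mu)/17$.

**Case $\lambda<1/16$.** We use block reports, as in [21]. Divide the sets into $\lceil k/d\rceil$ blocks of size at most
$$d=\min\{k,\ 2^l-1,\ \lfloor1/(16\lambda)\rfloor\}.$$
For an assigned block, a terminal looks for its first sample that falls in the block. It reports the set containing that sample, or reports that there is none. This takes at most $l\wedge\Lambda$ bits.

Each block can therefore be given $h=\lfloor m'\min\{1,ld/(4\Lambda k)\}\rfloor$ terminals. Since $ld\lambda\gtrsim M_k(k\mu)$, the hypotheses give $h\lambda\gamma\ge C\Lambda$.

Let $\pi_s$ be the probability of report $s$, and let $\pi$ be the sum of these probabilities over the block. If the block has total probability $x$, then $\pi=1-(1-x)^n\le1/4$ and $\pi_s=\pi x_s/x\le4\lambda$. Consequently,
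$$nx_s=\pi_s\Psi(\pi),\qquad\Psi(\pi)=\int_0^1(1-v\pi)^{1/n-1}dv.$$
On $[0,1/2]$, the function $\Psi$ is bounded by $2$ and is $4$-Lipschitz. By Bernstein's inequality, substituting empirical frequencies estimates $nx_s$ w.h.p. with error $O(\sqrt{\lambda\Lambda/h})$. This is less than $\lambda\sqrt\gamma/2$, so thresholding gives valid labels.

**Removing the assumption $x_s\le4\mu$.** Let $j_0$ be the largest integer with $2^{j_0}\mu\le1$. For $j=j_0,\dots,1$, run the test on fresh terminals with parameters $(2^j\mu,1/4)$. The assumption is automatic at the first stage.

A set labelled large at stage $j$ has $x_s>\mu$, so it keeps that label and is removed. Every remaining set has $x_s<2^j\mu$, which gives the assumption at the next stage. Finish with parameters $(\mu,\gamma)$. There are $O(\Lambda)$ stages, and their requirements hold because $M_k$ is nondecreasing. ∎

## Appendix B. Proofs of the Lemmas in Section V

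### A. Proof of Lemma 4

The bounds $kv$ and $k\beta^2$ are immediate. For each value $\omega$ of $B$, Bessel's inequality gives
$$\sum_s\operatorname{Cov}(\xi_s,\mathbf 1\{B=\omega\})^2\le v\,\mathbb P(B=\omega).$$
Divide by $\mathbb P(B=\omega)$ and sum over $\omega$ to obtain $2^lv$.

If $|\xi_s|\le\beta$, Pinsker's inequality gives $\operatorname{Var}\mathbb E[\xi_s\mid B]\le2\beta^2\mathsf I(\xi_s;B)$. By independence, $\sum_s\mathsf I(\xi_s;B)\le l$. ∎

### B. Proof of Lemma 5

Let $y_i=\mathbb E[\mathcal L(X_i)\mid\Pi]-1$. Conditional independence gives $d\mathsf P'/d\mathsf P=\prod_i(1+y_i)$. For $i\ne i'$, it also gives
$$\mathbb E\,y_iy_{i'}=\mathbb E(\mathcal L(X_i)-1)(\mathcal L(X_{i'})-1)=0.$$
Moreover,
$$\Big(1-\prod_i(1+y_i)\Big)_+\le\Big|\sum_iy_i\Big|+4\sum_iy_i^2.$$
If all $y_i\ge-1/2$, this follows from $\log(1+y)\ge y-y^2$. Otherwise the right side is at least one. Now take expectations. ∎

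### C. Proof of Lemma 6

Let $\mathcal G=\mathcal G_{j-1}(f,f^0)\cap\mathcal G_{j-1}(f',f^0)$, and let $\mu=\mathbf 1_{\mathcal G}(\mathsf P_f\wedge\mathsf P_{f'}\wedge\mathsf P_{f^0})$. This measure is the minimum of two submeasures of $\mathsf P_{f^0}$. Its mass is therefore at least $1-d_{j-1}(f,f^0)-d_{j-1}(f',f^0)$.

Given $\pi\in\mathcal G$, the messages of round $j$ are independent by (9). Under $f$, their laws are $\alpha_i(\omega)=w_i^f(\pi,\omega)/w_i^f(\pi)$. Define $\alpha_i'$ in the same way under $f'$, and put $\chi(\pi)=\sum_iH^2(\alpha_i,\alpha_i')$.

Use the vector inequality $\big\|\frac{x}{\|x\|}-\frac{y}{\|y\|}\big\|\le\frac{2\|x-y\|}{\|x\|}$ and the bound $w_i^{f^0}(\pi)\le e\,w_i^f(\pi)$. They give
$$H^2(\alpha_i,\alpha_i')\le\frac{4e}{w_i^{f^0}(\pi)}\sum_\omega\Big(\sqrt{w_i^f(\pi,\omega)}-\sqrt{w_i^{f'}(\pi,\omega)}\Big)^2.$$
Multiplying by $\mu(\pi)\le\mathsf P_{f^0}(\pi)$ and summing yields $\sum_\pi\mu(\pi)\chi(\pi)\le4e\mathcal H$.

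Put $\beta=3^{j-1-q}$. If $|\log(\alpha_i/\alpha_i')|\le\beta$ for every message, the extended transcript belongs to $\mathcal G_j(f,f')$. Under $\bigotimes_i\alpha_i$, this condition fails with probability at most
$$1\wedge\frac{\chi}{(1-e^{-\beta/2})^2}\le3\cdot3^q\sqrt\chi.$$
The two product laws have total variation distance at most $\sqrt\chi$. Hence
$$1-d_j(f,f')\ge\sum_\pi\mu(\pi)\big(1-4\cdot3^q\sqrt{\chi(\pi)}\big).$$
The Cauchy–Schwarz inequality and $8\sqrt e<14$ finish the proof. ∎

### D. Proof of Lemma 7

**Step 1: a weighted Hellinger inequality.** Let $P,P'$ have densities $x,x'$. For a bounded function $g\ge0$ and a constant $c$, we claim that
$$\Big(\sqrt{Pg^2}-\sqrt{P'g^2}\Big)^2\le18\int\Big[(\sqrt x-\sqrt{x'})^2+H^2(P,P')\,x\Big](g-c)^2.\tag{13}$$
Put $c_0=Pg\le\sqrt{Pg^2}$. Applying the Cauchy–Schwarz inequality to $\int(x-x')(g^2-c_0^2)$ gives
$$|Pg^2-P'g^2|\le3\,\|(\sqrt x-\sqrt{x'})(g-c_0)\|_2\Big(\sqrt{Pg^2}+\sqrt{P'g^2}\Big).$$
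Since $|c-c_0|\le\|\sqrt x(g-c)\|_2$, the triangle inequality proves (13).

Shifting the noise upward preserves absolute continuity with respect to $Q_0$. Thus
$$\mathcal L_f=\frac{dQ_f}{dQ_0}=\prod_{(t,y)\in X}\frac{p(y-f(t))}{p(y)}.$$
For each output $\omega$, apply (13) with $g^2=W(\omega\mid\cdot)$ and $c^2=WQ_0(\omega)$. The left side of the lemma is then at most $18\,\mathbb E_{Q_0}[G\cdot\mathbb E_\zeta\Phi]$, where
$$G(X)=H^2(W(\cdot\mid X),WQ_0),\qquad \Phi=\sum_s\Big[\big(\sqrt{\mathcal L_f}-\sqrt{\mathcal L_{f-g_s}}\big)^2+H^2(Q_f,Q_{f-g_s})\mathcal L_f\Big].$$
We have $G\le2$ and $\mathbb E_{Q_0}G\le\mathsf I(Q_0,W)$. It therefore suffices to bound $\mathbb E_\zeta\Phi$ pointwise by $\Lambda^C(\delta/\epsilon)^b$ plus a nonnegative remainder with negligible $Q_0$-mean.

**Step 2: properties of the density.** Put $\sigma(y)=1+1/y$. For $y>0$ and $0\le v\le1$, Assumption 2 gives
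$$p(y-v)\le e^{Cv}p(y),\qquad |p(y-v)-p(y)|\le Cp(y)\big(1\wedge v\sigma(y)\big).\tag{14}$$
It also gives $|p'/p|\le C\sigma$ almost everywhere, and
$$\int_0^\eta p\lesssim\eta^b,\qquad\int_\eta^\infty p\sigma^2\lesssim\Lambda\eta^{b-2},\qquad\int p\,(1\wedge\delta\sigma)^2\lesssim\Lambda\delta^b.\tag{15}$$

The total intensity over $S$ is $n\Lambda/k'\le1/(\Lambda\eta^b)$, and $0\le f\le3\epsilon$. By (6), (14) and (15), all the ratios $\mathcal L_f$ and $\mathcal L_{f-g_s}$ have second moment $O(1)$ under $Q_0$. By Cauchy–Schwarz, an event of negligible $Q_0$-probability contributes a negligible amount to the mean of $\Phi$. Such events may depend on $\zeta$.

The same estimates give
$$\sum_sH^2(Q_f,Q_{f-g_s})\lesssim(\delta/\eta)^b.\tag{16}$$

**Step 3: points with $y>\eta$.** For $0\le v\le3\epsilon$,
$$\frac{d}{dv}\int_\eta^\infty p(y)\log\frac{p(y-v)}{p(y)}\,dy=p(\eta-v)-\int_\eta^\infty\big(p(y)-p(y-v)\big)\frac{p'}{p}(y-v)\,dy.$$
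By (14) and (15), this is $O(\eta^{a-1}+\epsilon\Lambda\eta^{b-2})=O(\eta^{b-1})$.

Let $f_1,f_2$ take values in $[0,3\epsilon]$. Suppose that they differ by at most $d$, and only on a fraction $\alpha$ of $S$. Consider
$$\Sigma=\sum_{(t,y)\in X,\ y>\eta}\log\frac{p(y-f_1(t))}{p(y-f_2(t))}.$$
Under $Q_0$, it has mean $O(\alpha d/\eta)$, variance $O(\alpha d^2/\eta^2)$, and jumps $O(d/\eta)$. By (5), $|\Sigma|\lesssim\Lambda d/\eta$ w.h.p.

Taking $(f_1,f_2)=(f,0)$ shows that, w.h.p., these points contribute a factor of at most $e$ to $\mathcal L_f$.

Taking $(f_1,f_2)=(f,f-g_s)$ gives sums $\Sigma_s$, which are independent for fixed $\zeta$. They satisfy $\sum_s\mathbb E\Sigma_s^2\le(\delta/\epsilon)^2$, and $\max_s|\Sigma_s|\le\delta/\epsilon$ w.h.p. The variables $1\wedge(\epsilon\Sigma_s/\delta)^2$ lie in $[0,1]$ and have total mean at most one. By Chernoff's bound, w.h.p.,
$$\sum_s\Sigma_s^2\le\Lambda(\delta/\epsilon)^2.$$

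**Step 4: points with $y\le\eta$.** Their expected number is at most one, so w.h.p. there are at most $\Lambda$ of them. By (14), each contributes a factor of at most $e^{C\epsilon}$ to any of the likelihood ratios. All partial products of these factors are therefore $O(1)$.

Work on the intersection of this event with those of Step 3. There, $\mathcal L_f=O(1)$. Telescope the products of square roots, and use Cauchy–Schwarz and (16). With $g=\sum_sg_s$, we obtain
$$\Phi\lesssim\Lambda(\delta/\epsilon)^b+\Lambda\sum_{(t,y)\in X,\ y\le\eta}\Omega_\zeta(t,y),\qquad \Omega_\zeta(t,y)=\frac{\big(\sqrt{p(y-\zeta-g(t))}-\sqrt{p(y-\zeta)}\big)^2}{p(y)}.$$

It remains to average over the unknown height $\zeta$. If $y\le\epsilon$, then $\Omega_\zeta=0$. If $\epsilon<y\le\eta$, then $p(y)\gtrsim\epsilon^{a-1}$. Substituting $v=y-\zeta$ and using (14) gives
$$\mathbb E_\zeta\Omega_\zeta(t,y)\lesssim\epsilon^{-a}\int_0^\eta v^{a-1}\Big(1\wedge\frac\delta v\Big)^2dv\lesssim\Lambda\,\epsilon^{-a}\eta^{a-b}\delta^b\le\Lambda^C(\delta/\epsilon)^b.$$
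This bound is uniform in $(t,y)$, and the sum has at most $\Lambda$ terms. By Step 2, the exceptional events leave only a negligible remainder. This is the bound required in Step 1. ∎

## Appendix C. Proof for the Specific Cases

Write $\delta=k^{-r}$ and $n_k=n(1\wedge2^l/k)$.

### A. One-Sided and Uniform Noise

Under Assumption 2, the half-line $(-\infty,\theta+w]$ with $0<w\le1$ has $u\asymp w^a$ and $\gamma\asymp(1\wedge\delta/w)^2$. Lower half-lines with $w>1$ have $\gamma\lesssim\delta^2$ because $p$ is bounded. Upper half-lines have $\gamma\lesssim\delta^2$ by the first inequality in (14). Thus
$$J(k)\asymp\sup_{\delta\le w\le1}M_k(w^a)\,\delta^2/w^2.$$
For uniform noise, both ends give this expression with $a=1$.

Now use $M_k(u)\asymp\max\{n_ku\wedge l,\ u(n_k\wedge nl/k)\}$. For $a\le2$, we have $J(k)\lesssim n_k\delta^a$, and the choice $w=\delta$ gives
$$l\wedge J(k)\asymp l\wedge n_k\delta^a.$$
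For $a>2$, the first term is optimized at $w=(l/n_k)^{1/a}$, clipped to $[\delta,1]$, and the second at $w=1$. Hence
$$l\wedge J(k)\asymp l\wedge\delta^2\Big(n_k\wedge\big[(nl/k)\vee l^{1-2/a}n_k^{2/a}\big]\Big).$$
Substitution in (1) gives (2) and (3).

### B. The Regression Models of [1]

Rescale the parameter interval to $[0,1]$, and use the sufficient statistic $Y^2$ in the heteroskedastic model. Each family is then a smoothly parametrized exponential family with a uniformly sub-exponential score. Therefore
$$|\partial_\theta P_\theta(A)|\lesssim P_\theta(A)\log\big(e/P_\theta(A)\big),$$
and so $\gamma\lesssim\delta^2\log^2(e/u)$.

Since $M_k(u)\le(1\wedge nu)M_k(1)$, it follows that $J(k)\lessapprox\delta^2M_k(1)$. A fixed nontrivial half-line has $u\asymp1$ and $\gamma\asymp\delta^2$, which gives the reverse inequality. By (1),
$$K\approx ml\wedge N^{\frac1{2r+1}}\wedge(2^lN)^{\frac1{2r+2}}\wedge\Big[(ml)^{\frac1{2r+1}}\vee(lN)^{\frac1{2r+2}}\Big].$$
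The right side equals $N_{ess}^{1/(2r+1)}$ in the notation of [1]. ∎
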